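# Programming by Rewards at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

### Learning linear decision functions with regret $\widetilde O((md)^{3/4}/\sqrt T)$ in polynomial time

**Abstract.** In programming by rewards (PBR), a decision function with $d$ parameters produces $m$ decisions, which a black box then scores. For linear decision functions and concave rewards, Natarajan et al. proved average regret $O(m/T^{1/4})$ after $T$ queries. The best polynomial-time methods that reach the rate $T^{-1/2}$ ignore the structure of the decision function and pay a factor $d^{3/2}$. We give a polynomial-time algorithm with regret $\widetilde O((md)^{3/4}/\sqrt T)$, for arbitrary features and for noisy concave rewards that may change in every round. For a fixed number of decisions, this halves the exponent of $d$. To our knowledge, it is the first polynomial-time $T^{-1/2}$ guarantee that is sublinear in the number of parameters.

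## 1 Introduction

Suppose a service sets a few timeouts before each job, as linear functions of hundreds of load measurements. The only feedback is a score reported when the job ends. Every trial uses a real job, and the relation between timeouts and score drifts with the workload. The developer therefore wants to learn the weights from few trials, using updates that can actually be computed.

Natarajan et al. [14] formalized such tasks as *programming by rewards*. Write $m$ for the number of decisions, $p$ for the number of features, and $d=mp$ for the number of weights. Three kinds of guarantee are known.

1. **Gradient methods** perturb the decisions and apply the chain rule. The main theorem of [14] gives regret $O(m/T^{1/4})$, which retuning turns into $O(\sqrt m/T^{1/4})$ in our normalization. Accuracy $\epsilon$ takes on the order of $\epsilon^{-4}$ queries.
2. **Exponential weights** attain the optimal $\widetilde O(\sqrt{d/T})$ when $m=1$ [17]. The method integrates a $d$-dimensional density that need not be log-concave, and we know of no polynomial-time implementation.
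3. **General bandit convex optimization** attains $\widetilde O(d^{3/2}/\sqrt T)$ in polynomial time [2, 10]. A method for general convex losses cannot go below $\widetilde\Omega(d^{4/3}/\sqrt T)$ [16].

Our contributions are as follows.

1. We show that the regret against any weight vector contains a negative term, and that this term controls the coefficients of that vector in a dictionary of past queries.
2. We design an algorithm that bets on the dictionary entries and pays for its errors with the negative term.
3. We prove regret $\widetilde O(m^{3/2}p^{3/4}/\sqrt T)$ in polynomial time, together with a second bound for shorter horizons. For fixed $m$, these improve on $T^{-1/4}$ whenever $p\ll T^{3/8}$, up to logarithms. Earlier polynomial-time bounds needed $p\ll T^{1/6}$.

**Paper Organization.** Section 2 states the problem and Section 3 reduces it to online betting. Section 4 gives the algorithm and the main theorem. Sections 5 and 6 cover related work and open questions. Proofs are in Appendix A.

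## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(R)$ for the centered ball of radius $R$ in $\mathbb R^m$. Throughout, $m\le d$, $T\ge3$ and $L=\ln T$.

**Definition 1 (Linear PBR).** In each round $t=1,\dots,T$:

1. The environment chooses a matrix $X_t\in\mathbb R^{m\times d}$ with $\|X_t\|\le1$ and a concave reward $r_t:\mathbb B(2)\to[-1,1]$. Both may depend on the past.
2. The learner sees $X_t$ and chooses decisions $a_t\in\mathbb B(2)$.
3. The learner observes one number in $[-1,1]$ whose conditional mean is $r_t(a_t)$.

The regret is
$$R_T=\max_{\|w\|\le1}\ \frac1T\,\mathbb E\sum_{t=1}^T\big(r_t(X_tw)-r_t(a_t)\big).$$

The model $a=Wx_t$ of [14] is the case $X_t=I_m\otimes x_t^\top$, with $w$ listing the entries of $W$. Other bounds on weights, features and rewards reduce to these by rescaling. As in [14], a perturbed decision may leave the range of the comparators.

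**Remark 1.** The theorem of [14] is stated for one fixed reward, in which case a learner could ignore the features. Its proof applies equally to changing rewards, and this is the setting studied subsequently [17]. Definition 1 covers both.

We work with the convex loss $\ell_t=-r_t$ and its observed value $Y_t$. Convexity and boundedness make $\ell_t$ 4-Lipschitz on $\mathbb B(3/2)$. The symbol $\mathbb E_t$ conditions on the past and on $(X_t,r_t)$.

## 3 Reduction to Online Betting

### 3.1 What one query reveals

Suppose the learner has chosen a center $y_t\in\mathbb B(1)$ and a matrix $0\prec\Sigma_t\preceq I/4$. It tosses a fair coin $\sigma_t\in\{0,1\}$. It draws $z_t$ uniformly from the unit sphere if $\sigma_t=1$, and from the unit ball otherwise. It then sets
$$a_t=y_t+\Sigma_t^{1/2}z_t,\qquad \hat g_t=2m\sigma_tY_tz_t,\qquad \hat H_t=2Y_t\big(m\sigma_tz_tz_t^\top-(1-\sigma_t)I\big).\tag{1}$$
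Let $g_t=\mathbb E_t\hat g_t$ and $H_t=\mathbb E_t\hat H_t$. These measure the slope and the curvature of the loss. Fix a comparator $w$ with $\|w\|\le1$, and put
$$P_t=\Sigma_t^{-1/2}X_t,\qquad u_t=\Sigma_t^{-1/2}(X_tw-y_t).$$

**Lemma 1.** *Assume $m\le T$.*

(a) *We have $\|\hat g_t\|,\|\hat H_t\|\le2m$, $\ \mathbb E_t\hat g_t\hat g_t^\top\preceq2mI$ and $\mathbb E_t\hat H_t^2\preceq4mI$. For fixed vectors $b,u$, we have $\mathbb E_t\langle b,\hat H_tu\rangle^2\le8\|b\|^2\|u\|^2$.*

(b) *We have $H_t\succeq0$ and $\operatorname{tr}(H_t\Sigma_t^{-1})\le4\|\Sigma_t^{-1/2}\|$.*

(c) *The regret of the round satisfies*
$$\mathbb E_t\ell_t(a_t)-\ell_t(X_tw)\le-\langle g_t,u_t\rangle+3\operatorname{tr}H_t-\tfrac12\sqrt{m/L}\,\|H_tu_t\|+10/T.$$

We call the first three terms in (c) the *linear regret*, the *exploration cost* and the *credit*.

### 3.2 Past queries as a dictionary

For parameters $B,\rho>0$, let $K_t=\hat H_t+\rho I$ and define
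$$A_t=256B\,I+\sum_{s<t}P_s^\top K_sP_s,\qquad S_t=A_t^{-1},\qquad \bar w_t=S_t\sum_{s<t}P_s^\top K_s\Sigma_s^{-1/2}y_s.\tag{2}$$
The dictionary starts with the $d$ *atoms* $q_j=16\sqrt d\,e_j$. After round $s$, the $m$ rows of $P_s$ are added as atoms $q_{(s,1)},\dots,q_{(s,m)}$. Let $J_t$ index the atoms present at the start of round $t$, and let $k_{j,t}=X_tS_tq_j$.

**Lemma 2.** *Give the initial atoms coefficients $\alpha_j=16Bw_j/\sqrt d$, and the others $\alpha_{(s,i)}=(K_su_s)_i$. Whenever $A_t$ is invertible,*
$$X_tw=X_t\bar w_t+\sum_{j\in J_t}\alpha_jk_{j,t}.$$

The learner can compute every $k_{j,t}$, and the unknown coefficients do not change with $t$.

## 4 Learning Algorithm

### 4.1 Intuition behind the algorithm

Second-order bandit methods fit a quadratic model. A concave reward may fall off only linearly, so the model overstates how bad a distant comparator is, and it must be heavily damped.

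We use estimated curvature to change coordinates instead. By Lemma 2, it suffices to compete with a fixed combination of atoms. One bettor per atom does so with regret proportional to $\sum_j|\alpha_j|$. Without estimation noise and the small shift $\rho$, the coefficients from round $s$ would be $H_su_s$, and the credit would pay for them.

The noise in the coefficients leaves an error proportional to $(\sum_t\|u_t\|^2)^{1/2}$. To control it, we keep a second matrix $M_t$ that loses a little curvature in each round. This widens exploration in directions that are queried often but show little curvature, and it lets the credit pay for the error as well.

### 4.2 Learning linear models

The algorithm takes a budget $B$ satisfying
$$c_0L^{3/2}m\sqrt{dT}\le B\le T/4,\tag{3}$$
where $c_0$ is a large universal constant. Its other parameters are
$$\theta=\frac dB,\quad \delta=\frac BT,\quad \gamma=\frac B{mT},\quad \rho=\sqrt{\frac dT},\quad \lambda=\frac{B}{2m\sqrt{dT}},\quad N=d+mT.$$

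**Algorithm 1: Learning linear models by betting on past queries**

Set $M_1=(16/\theta)I_{d+1}$. Each atom enters the dictionary with score $b_j=0$ and weight $\pi_j=1$. In round $t$, with sums taken over $j\in J_t$:

1. **Test.** Check that $S_t\preceq2S_1$ and that $q_j^\top S_tq_j\le2\theta$ for all $j$. If not, play $0$ in this and all later rounds.

2. **Reweight.** Observe $X_t$ and set
$$\Omega_t=\delta^2I+\theta^{-1}X_tS_tX_t^\top+\sum_j\pi_{j,t}k_{j,t}k_{j,t}^\top,$$
$$\kappa_{j,t}=\Omega_t^{-1/2}k_{j,t},\qquad \pi_{j,t+1}=\pi_{j,t}\big(1+4m\lambda^2\|\kappa_{j,t}\|^2\big).$$

3. **Bet.** Set
$$\beta_{j,t}=\frac{\lambda\sinh(\lambda b_{j,t})}{N\pi_{j,t+1}},\qquad \hat y_t=X_t\bar w_t-\sum_j\beta_{j,t}k_{j,t},\qquad y_t=\arg\min_{y\in\mathbb B(1)}\|\Omega_t^{-1/2}(\hat y_t-y)\|.$$
Let $\nu_t$ be the unit vector along $\Omega_t^{-1/2}(\hat y_t-y_t)$, or $0$ if $\hat y_t=y_t$.

4. **Query.** Set $\bar X_t=[X_t,\,-y_t]$ and $\Sigma_t=\Omega_t+\theta^{-1}\bar X_tM_t^{-1}\bar X_t^\top$. Play $a_t$ and form the estimates (1).

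5. **Update the scores.** Set
$$G_t=\Omega_t^{1/2}\Sigma_t^{-1/2}\hat g_t,\qquad \tilde G_t=G_t-\min\{0,\langle G_t,\nu_t\rangle\}\nu_t,\qquad b_{j,t+1}=b_{j,t}+\langle\tilde G_t,\kappa_{j,t}\rangle.$$

6. **Update the matrices.** Update (2) and add the new atoms. With $\bar P_t=\Sigma_t^{-1/2}\bar X_t$, set
$$M'_{t+1}=M_t+\bar P_t^\top(\hat H_t-\gamma I)\bar P_t.$$
Obtain $M_{t+1}$ by raising every eigenvalue of $M'_{t+1}$ that is below $16/\theta$ to $16/\theta$.

**Theorem 1.** *In the setting of Definition 1, Algorithm 1 has the following guarantees.*

(i) *With $B=c_0L^{3/2}(md)^{3/4}T^{1/2}$,*
$$R_T=O\!\left(\frac{(md)^{3/4}\ln^{5/2}T}{\sqrt T}\right).$$

(ii) *If $T\ge m^3d$, then with $B=c_0L^{3/2}m^{7/10}d^{2/5}T^{3/5}$,*
$$R_T=O\!\left(\frac{m^{7/10}d^{2/5}\ln^{5/2}T}{T^{2/5}}\right).$$

*If the stated $B$ exceeds $T/4$, the learner plays $0$ throughout and the bound is trivial.*

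**Sample complexity.** By (i), regret $\epsilon$ takes $\widetilde O(m^3p^{3/2}/\epsilon^2)$ queries. The general methods [2, 10] give $\widetilde O(m^3p^3/\epsilon^2)$. For $p=1$ the two rates agree, so the gain comes entirely from using the known features. For fixed $m$, part (ii) is the better of our two bounds when $p>T^{2/7}$.

**Update complexity.** There are at most $N$ atoms, so a round takes $O(md^2T)$ real arithmetic operations and elementary function evaluations. It also uses $O(1)$ eigendecompositions and one projection onto an $m$-dimensional ball in a quadratic norm. These are the usual primitives of online Newton methods.

## 5 Related Work

**Structured decision functions.** The spherical gradient estimator is due to Flaxman et al. [7], and Natarajan et al. [14] applied it in decision space. The closest work is by Saha et al. [17], who identify the rate $\widetilde\Theta(\min\{\sqrt{d/T},T^{-1/4}\})$ for $m=1$. Their analysis of exponential weights sets computation aside. Our bound for $m=1$ is weaker by $d^{1/4}$, but our algorithm runs in polynomial time and covers every $m$.

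**Bandit convex optimization.** Bubeck et al. [3] exploited negative regret against distant comparators. Exploration shaped by estimated curvature, with its cost charged to a log-determinant, comes from the second-order methods [18, 11, 8]. Bakhtiari et al. [2] and the preprint [13] reached $\widetilde O(d^{3/2}/\sqrt T)$. He and Zhang [10] obtained this rate with bounded perturbations and $O(d^2)$ work per round. These bounds hold with high probability against the realized best action, whereas ours is in expectation, as in [14]. Lemma 1(c) is a relative of the regret-switching lemma of [2].

**Borrowed tools.** Our bettors use the exponential potentials of parameter-free learning [12, 15]. The correction $\tilde G_t$ is the constraint reduction of Cutkosky and Orabona [6], in the form given by Cutkosky [5]. Lemma 5 below is an online, noisy version of the norm comparison behind $\ell_1$ Lewis weights [4]. The concentration arguments follow Ahlswede and Winter [1] and Freedman [9].

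## 6 Conclusion and Future Work

Linear decision functions can be learned in polynomial time at the rate $T^{-1/2}$, with a dependence on the number of features that is sublinear. We do not claim that the exponent $3/4$ is optimal. For $m=1$, the remaining factor $d^{1/4}$ comes from the covering argument in Lemma 6, which handles the dependence of later gradients on earlier curvature noise. Removing that factor is open, as is making the cost of a round independent of $T$.

## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
2. A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
3. S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.
4. M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
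5. A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
6. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
7. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
8. H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
9. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
10. L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
11. T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
12. H. B. McMahan and M. Streeter. No-regret algorithms for unconstrained online convex optimization. *NIPS*, 2012.
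13. mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, 2026 (as described in [10]).
14. N. Natarajan, A. Karthikeyan, P. Jain, I. Radiček, S. Rajamani, S. Gulwani and J. Gehrke. Programming by rewards. arXiv:2007.06835, 2020.
15. F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.
16. N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
17. A. Saha, N. Natarajan, P. Netrapalli and P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. *ICML*, 2021.
18. A. Suggala, P. Ravikumar and P. Netrapalli. Efficient bandit convex optimization: beyond linear losses. *COLT*, 2021.

## A Proofs

### A.1 Proof of Lemma 1

Drop the index $t$. Let $\mathbb E_S$ and $\mathbb E_B$ denote averages over the unit sphere and the unit ball.

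**(a)** These bounds follow from $|Y|\le1$, from $\mathbb E_Szz^\top=I/m$, and from
$$\mathbb E_S\langle z,b\rangle^2\langle z,u\rangle^2\le3\|b\|^2\|u\|^2/m^2.$$

**(b)** Let $f(z)=\ell(y+\Sigma^{1/2}z)$. It is Lipschitz on the unit ball, so the divergence theorem gives
$$g=m\,\mathbb E_S[fz]=\mathbb E_B\nabla f,\qquad H=m\,\mathbb E_S[fzz^\top]-(\mathbb E_Bf)I=\mathbb E_B[\nabla f\,z^\top].$$
In particular, $H$ is symmetric and $\operatorname{tr}H=m(\mathbb E_Sf-\mathbb E_Bf)$.

For a unit vector $v$, let $z'=z-2\langle v,z\rangle v$. By reflection symmetry and convexity,
$$v^\top Hv=\tfrac14\,\mathbb E_B\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\ge0.$$
Since $\nabla f=\Sigma^{1/2}\nabla\ell$, we also have $\operatorname{tr}(H\Sigma^{-1})=\mathbb E_B\langle z,\Sigma^{-1/2}\nabla\ell\rangle\le4\|\Sigma^{-1/2}\|$.

**(c)** Let $D(v,z)=f(v)-f(z)-\langle\nabla f(z),v-z\rangle\ge0$. Then
$$\mathbb E_BD(u,z)=f(u)-\mathbb E_Bf-\langle g,u\rangle+\operatorname{tr}H.\tag{4}$$
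The same identity at $0$, together with Jensen's inequality, gives $\mathbb E_BD(0,z)\le\operatorname{tr}H$.

The difference $D(0,z)-D(u,z)$ equals $f(0)-f(u)+\langle\nabla f(z),u\rangle$. Its absolute value is at most $2+4\|Xw-y\|\le10$, and
$$\mathbb E_B\big[(D(0,z)-D(u,z))\,z\big]=Hu.$$
Take the inner product with a unit vector $v$ along $Hu$. Split the expectation according to whether $|\langle v,z\rangle|$ exceeds $\varepsilon=2\sqrt{L/m}$. By the spherical cap bound, this happens with probability at most $2e^{-m\varepsilon^2/2}=2T^{-2}$. Hence
$$\|Hu\|\le\varepsilon\big(\mathbb E_BD(u,z)+\operatorname{tr}H\big)+20T^{-2}.$$
Combining this with (4) gives
$$\mathbb E_Bf-f(u)\le-\langle g,u\rangle+2\operatorname{tr}H-\|Hu\|/\varepsilon+10/T.$$
Finally, $f(u)=\ell(Xw)$, and the expected loss of the query is $\mathbb E_Bf+\operatorname{tr}H/(2m)$. ∎

### A.2 Proof of Lemma 2

By (2),
$$A_t(w-\bar w_t)=256B\,w+\sum_{s<t}P_s^\top K_su_s=\sum_{j\in J_t}\alpha_jq_j.$$
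Multiply on the left by $X_tS_t$. ∎

### A.3 The algorithm is well defined

Assume (3) from now on. The letter $C$ denotes universal constants that do not depend on $c_0$, provided $c_0$ is large enough. Condition (3) implies $T\ge16c_0^2m^2d$, and the parameters satisfy
$$m\theta\le\frac{\rho}{c_0L^{3/2}},\qquad 2m\theta\lambda=\rho\le\tfrac12,\qquad \lambda\ge1.\tag{5}$$

Let rounds $1,\dots,n$ be those that pass the test. The event $\{t\le n\}$ is determined before round $t$. All sums over rounds below run up to $n$.

Assume inductively that $A_t\succ0$. The definitions of $\Omega_t$ and $\Sigma_t$, together with the test, give
$$P_tS_tP_t^\top\preceq\theta I,\quad \bar P_tM_t^{-1}\bar P_t^\top\preceq\theta I,\quad \|\Omega_t^{-1/2}X_tS_t^{1/2}\|^2\le\theta,\quad \|\kappa_{j,t}\|^2\le2\theta^2.\tag{6}$$
Since $\Sigma_t\succeq\delta^2I$, we also have $\|P_t\|\le1/\delta$, $\|\bar P_t\|\le\sqrt2/\delta$ and $\|u_t\|\le2/\delta$.

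Next, $\sum_j\pi_{j,t}\|\kappa_{j,t}\|^2\le\operatorname{tr}(\Omega_t^{-1}\Omega_t)=m$. Therefore, for $t\le n+1$,
$$\sum_j\pi_{j,t}\le N+4m^2\lambda^2T=N+B^2/d\le2B^2/d.\tag{7}$$

The test gives $\|S_t\|\le1/(128B)$ and $k_{j,t}k_{j,t}^\top\preceq2\theta X_tS_tX_t^\top$. Thus the four summands of $\Sigma_t$ have norms at most $1/16$, $1/128$, $1/32$ and $1/8$. So $\Sigma_t\preceq I/4$, and Lemma 1 applies.

For both $K=K_t$ and $K=\hat H_t-\gamma I$, Lemma 1(a) yields
$$\|K\|\le3m\le1/(2\theta),\qquad \mathbb E_tK^2\preceq10mI.\tag{8}$$
With (6), this gives $A_{t+1}\succeq A_t/2$ and $M'_{t+1}\succeq M_t/2$, which completes the induction.

**Lemma 3.** *For $t\le n$, we have $\mathbb E_tS_{t+1}\preceq S_t-S_tP_t^\top H_tP_tS_t$. Moreover, $\Pr(n<T)\le1/T$.*

*Proof.* For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Apply this to $S_t^{1/2}P_t^\top K_tP_tS_t^{1/2}$ and use (6) to get
$$S_{t+1}\preceq S_t-S_tP_t^\top\Gamma_tP_tS_t,\qquad \Gamma_t=K_t-2\theta K_t^2.\tag{9}$$
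By (5) and (8),
$$\mathbb E_t\Gamma_t\succeq H_t+(\rho/2)I,\qquad \|\Gamma_t\|\le6m,\qquad \mathbb E_t\Gamma_t^2\preceq40mI.$$
This proves the first claim.

Fix $s$. For $s\le t\le n$, as long as $S_i\preceq2S_s$ for all $s\le i\le t$, put
$$Q_t=S_s^{-1/2}S_tP_t^\top,\qquad F_t=-Q_t\Gamma_tQ_t^\top.$$
Put $F_t=0$ otherwise. In the first case $Q_t^\top Q_t\preceq2\theta I$, so
$$\|F_t\|\le12m\theta,\qquad \mathbb E_tF_t\preceq-\tfrac\rho2Q_tQ_t^\top,\qquad \mathbb E_tF_t^2\preceq80m\theta\,Q_tQ_t^\top.$$
With $\eta=3L$, (5) gives $\|\eta F_t\|\le1$ and
$$\mathbb E_te^{\eta F_t}\preceq I+\eta\,\mathbb E_tF_t+\eta^2\,\mathbb E_tF_t^2\preceq I.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{V+W}\le\operatorname{tr}(e^Ve^W)$ for symmetric $V,W$. It follows that $\operatorname{tr}\exp(\eta\sum_{i=s}^tF_i)$ is a nonnegative supermartingale with initial value $d$. By (9), it exceeds $e^\eta$ the first time that $S_{t+1}\not\preceq2S_s$. By the maximal inequality, this has probability at most $dT^{-3}$.

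Now take a union bound over $s$. With probability at least $1-1/T$, we have $S_t\preceq2S_s$ for all $s\le t\le n+1$. An atom from round $s$ has $q_j^\top S_sq_j\le\theta$ by (6), and an initial atom has $q_j^\top S_1q_j=\theta$. On this event the test therefore never fails. ∎

### A.4 The exploration cost

Let $\Delta_t=M_{t+1}-M'_{t+1}\succeq0$.

**Lemma 4.** *Both $\mathbb E\sum_t\operatorname{tr}H_t$ and $\mathbb E\sum_t\operatorname{tr}\Delta_t$ are at most $CBL$.*

*Proof.* Let $\Theta_t=P_tS_tP_t^\top$ and $\bar\Theta_t=\bar P_tM_t^{-1}\bar P_t^\top$. Expanding $I=\Sigma_t^{-1/2}\Sigma_t\Sigma_t^{-1/2}$ gives
$$\operatorname{tr}H_t=\delta^2\operatorname{tr}(H_t\Sigma_t^{-1})+\sum_j\pi_{j,t}\,q_j^\top S_tP_t^\top H_tP_tS_tq_j+\frac{\operatorname{tr}(H_t\Theta_t)+\operatorname{tr}(H_t\bar\Theta_t)}\theta.$$

*First term.* By Lemma 1(b), it sums to at most $4\delta T=4B$.

*Second term.* Let $\phi_{j,t}=q_j^\top S_tq_j$. By Lemma 3, the expected sum is at most
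$$\mathbb E\sum_t\sum_{j\in J_t}\pi_{j,t}(\phi_{j,t}-\phi_{j,t+1}).$$
The weights are nondecreasing, $\phi_{j,t}\le2\theta$ for $t\le n$, and $\phi_{j,n+1}\ge0$. Summation by parts and (7) bound the sum by $2\theta\sum_j\pi_{j,n}\le4B$.

*Third term.* For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$. Hence, for $0\preceq\Theta\preceq\theta I$ and $K$ as in (8),
$$\ln\det(I+\Theta^{1/2}K\Theta^{1/2})\ge\operatorname{tr}(K\Theta)-\theta^2\operatorname{tr}K^2.$$
Here $\theta^2\,\mathbb E_t\operatorname{tr}K^2\le10m^2\theta^2\le10d/T$. Also $\gamma\operatorname{tr}\bar\Theta_t\le\gamma m\theta=d/T$. Raising an eigenvalue from $x$ to $x'=16/\theta$ increases the log-determinant by $\ln(x'/x)\ge(x'-x)/x'$. Therefore
$$\mathbb E_t\ln\frac{\det A_{t+1}}{\det A_t}\ge\operatorname{tr}(H_t\Theta_t)-\frac{10d}T,$$
$$\mathbb E_t\ln\frac{\det M_{t+1}}{\det M_t}\ge\operatorname{tr}(H_t\bar\Theta_t)+\frac\theta{16}\,\mathbb E_t\operatorname{tr}\Delta_t-\frac{11d}T.$$

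We have $A_1,M_1\succeq I$. Each round increases $\|A_t\|$ and $\|M_t\|$ by at most $6m/\delta^2$, so both stay below $T^4$. Each log-determinant thus increases by at most $4(d+1)L$ in total. All the trace terms are nonnegative, so summing and dividing by $\theta=d/B$ proves both claims. ∎

### A.5 The distance to the comparator

Define
$$\mathcal C=\mathbb E\sum_t\|H_tu_t\|,\qquad U=\Big(\sum_t\|u_t\|^2\Big)^{1/2}.$$

**Lemma 5.** *We have*
$$\mathbb EU\le C\sqrt{mTL}+\min\Big\{\frac{\sqrt{mdT}}B\,\mathcal C,\ \frac TB\sqrt{2m\,\mathcal C}\Big\}.$$

*Proof.* Let $v=(w,1)$, so that $u_t=\bar P_tv$ and $\|v\|^2\le2$. Set
$$V_t=BL+v^\top M_tv+\gamma\sum_{s<t}\|u_s\|^2.$$
Then $V_1\le33BL$, $V_t\ge BL$ and $V_{n+1}\ge\gamma U^2$. The terms in $\gamma$ cancel in the increment:
$$V_{t+1}-V_t=u_t^\top\hat H_tu_t+v^\top\Delta_tv.\tag{10}$$

By (6), $\|u_t\|^2\le\theta\,v^\top M_tv\le\theta V_t$. Concavity of the square root now gives
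$$\mathbb E_t\sqrt{V_{t+1}}-\sqrt{V_t}\le\frac{\|u_t\|\|H_tu_t\|+2\,\mathbb E_t\operatorname{tr}\Delta_t}{2\sqrt{V_t}}\le\sqrt\theta\,\|H_tu_t\|+\frac{\mathbb E_t\operatorname{tr}\Delta_t}{\sqrt{BL}}.$$
Summing and using Lemma 4, we get $\mathbb E\sqrt{V_{n+1}}\le C\sqrt{BL}+\sqrt\theta\,\mathcal C$.

Alternatively, sum (10) directly and use $\|u_t\|\le2/\delta$. This gives $\mathbb EV_{n+1}\le CBL+2\mathcal C/\delta$, and so $\mathbb E\sqrt{V_{n+1}}\le C\sqrt{BL}+\sqrt{2\mathcal C/\delta}$.

Dividing both bounds by $\sqrt\gamma$ proves the lemma. ∎

### A.6 The linear regret

Let
$$\tau=\frac{12L}\lambda=\frac{24Lm\sqrt{dT}}B\le\frac{24}{c_0\sqrt L}.\tag{11}$$

**Lemma 6.** *We have*
$$-\mathbb E\sum_t\langle g_t,u_t\rangle\le CBL+\sqrt m\,\tau\,\mathcal C+C\tau\sqrt{mdL}\;\mathbb EU.$$

*Proof.* **Step 1: removing the projection.** Since $\Omega_t\preceq\Sigma_t$, Lemma 1(a) gives $\|G_t\|\le2m$ and $\mathbb E_tG_tG_t^\top\preceq2mI$. The vector $\tilde G_t$ is either $G_t$ or $(I-\nu_t\nu_t^\top)G_t$, and $\nu_t$ is fixed before the query. Thus
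$$\|\tilde G_t\|\le2m,\qquad \mathbb E_t\langle\tilde G_t,\kappa_{j,t}\rangle^2\le4m\|\kappa_{j,t}\|^2.\tag{12}$$

Because $X_tw\in\mathbb B(1)$, optimality of the projection gives $\langle\nu_t,\Omega_t^{-1/2}(y_t-X_tw)\rangle\ge0$. Also, $\tilde G_t-G_t$ is a nonnegative multiple of $\nu_t$, and $\langle\tilde G_t,\nu_t\rangle\ge0$. These facts and Lemma 2 yield
$$\begin{aligned}-\langle\hat g_t,u_t\rangle&=\langle G_t,\Omega_t^{-1/2}(y_t-X_tw)\rangle\le\langle\tilde G_t,\Omega_t^{-1/2}(\hat y_t-X_tw)\rangle\\&=-\sum_{j\in J_t}(\beta_{j,t}+\alpha_j)\langle\tilde G_t,\kappa_{j,t}\rangle.\end{aligned}\tag{13}$$

**Step 2: the betting potential.** Let
$$\Psi_t=\frac1N\sum_{j\in J_t}\frac{\cosh(\lambda b_{j,t})}{\pi_{j,t}}.$$
For $|h|\le1$ we have $\cosh(x+h)\le(1+h^2)\cosh x+h\sinh x$. Apply this with $h=\lambda\langle\tilde G_t,\kappa_{j,t}\rangle$, which satisfies $|h|\le\sqrt2\rho\le1$ by (5), (6) and (12). By (12), $1+\mathbb E_th^2\le\pi_{j,t+1}/\pi_{j,t}$. Counting the $m$ new atoms, we obtain
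$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\frac mN+\mathbb E_t\sum_{j\in J_t}\beta_{j,t}\langle\tilde G_t,\kappa_{j,t}\rangle.$$
Write $b_j=b_{j,n+1}$ for the final scores. Since $\Psi_1=d/N$, summing (13) gives
$$-\mathbb E\sum_t\langle g_t,u_t\rangle\le1+\mathbb E\Phi,\qquad \Phi=-\Psi_{n+1}-\sum_j\alpha_jb_j.\tag{14}$$

**Step 3: large scores.** Let $b^*=\max_j|b_j|$. By (7), $\Psi_{n+1}\ge e^{\lambda b^*}/T^4$. Also,
$$\sum_j|\alpha_j|\le16B+6m^{3/2}T/\delta\le T^2.$$
If $b^*>\tau$, then $e^{\lambda b^*}\ge\lambda b^*e^{\lambda b^*/2}\ge b^*T^6$, and hence $\Phi\le0$.

**Step 4: small scores.** Suppose $b^*\le\tau$. Let $\mathbf b_s\in\mathbb R^m$ collect the final scores of the atoms from round $s$, so that $\|\mathbf b_s\|\le\sqrt m\,\tau$. Let $\xi_s=\hat H_s-H_s$. Using $K_s=H_s+\rho I+\xi_s$ and $\rho\sum_s\|u_s\|\le\sqrt d\,U$, we get
$$\Phi\le16B\tau+\sqrt m\,\tau\sum_s\|H_su_s\|+\tau\sqrt{md}\,U-\sum_s\langle\xi_su_s,\mathbf b_s\rangle.$$

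The last sum is not a martingale, because $\mathbf b_s$ depends on later rounds. However, it depends on them through a single vector in $\mathbb R^d$. Define
$$\mu_t=\sum_{i<t}S_iX_i^\top\Omega_i^{-1/2}\tilde G_i.$$
Then $\mathbf b_s=P_s(\mu_{n+1}-\mu_{s+1})$ and $\|\mu_{n+1}\|\le T^2$. By (5), (6) and (12),
$$\|P_s(\mu_{s+1}-\mu_s)\|\le2m\theta=\rho/\lambda\le\rho\tau.$$
Hence $\|P_s(\mu_{n+1}-\mu_s)\|\le r_0$, where $r_0=2\sqrt m\,\tau$. Let $\Pi$ be the Euclidean projection onto $\mathbb B(r_0)$, and set
$$Z(\mu)=-\sum_s\big\langle\xi_su_s,\ \Pi(P_s(\mu-\mu_s))\big\rangle,\qquad Z^*=\max\Big\{0,\sup_{\|\mu\|\le T^2}Z(\mu)\Big\}.$$
The projection is inactive at $\mu=\mu_{n+1}$, so
$$\Phi\le16B\tau+\sqrt m\,\tau\sum_s\|H_su_s\|+\tau\sqrt{md}\,U+\rho\tau\sum_s\|\xi_su_s\|+Z^*.\tag{15}$$
The right side is nonnegative, so by Step 3 this inequality also holds when $b^*>\tau$. Lemma 1(a) gives $\mathbb E_s\|\xi_su_s\|\le2\sqrt m\,\|u_s\|$. The fourth term therefore has expectation at most $2\tau\sqrt{md}\,\mathbb EU$.

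**Step 5: bounding $Z^*$.** For fixed $\mu$, the summands of $Z(\mu)$ are martingale differences. They are bounded by $h_0=8mr_0/\delta$. By Lemma 1(a), their conditional variances are at most $8r_0^2\|u_s\|^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\big(\eta Z(\mu)-8\eta^2r_0^2U^2\big)\le1\qquad\text{for }0<\eta\le1/h_0.$$

The function $Z$ is Lipschitz with constant $8mT/\delta^2\le T^3$. Take a $T^{-3}$-net of $\{\|\mu\|\le T^2\}$ with at most $(3T^5)^d$ points, and the grid $\eta=2^{-i}/h_0$ for $0\le i\le\lceil\log_2T\rceil$. By Markov's inequality and a union bound, with probability at least $1-1/T$ every grid value satisfies
$$Z^*\le1+8\eta r_0^2U^2+CdL/\eta.$$
Choose the largest grid value not exceeding $\sqrt{dL}/(r_0U)$. One exists because $r_0U\le\sqrt T\,h_0$. On the remaining event, $Z^*\le Th_0$. Together,
$$\mathbb EZ^*\le1+Cr_0\sqrt{dL}\;\mathbb EU+Ch_0dL.$$
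Finally, $h_0d=16m^{3/2}\tau dT/B\le B$ by (3) and (11). Substituting into (15) and (14) proves the lemma. ∎

### A.7 Proof of Theorem 1

If $B>T/4$, the claim follows from $R_T\le2$. Otherwise (3) holds: in case (i) because $m\le d$, and in case (ii) because $T\ge m^3d$.

Let $\mathcal R=\mathbb E\sum_{t=1}^T(\ell_t(a_t)-\ell_t(X_tw))$. By Lemma 3, the rounds after $n$ contribute at most $2$. Sum Lemma 1(c) over the other rounds, and apply Lemmas 4 and 6:
$$\mathcal R\le CBL-\Big(\tfrac12\sqrt{m/L}-\sqrt m\,\tau\Big)\mathcal C+C\tau\sqrt{mdL}\;\mathbb EU.$$
By (11), $\sqrt m\,\tau\le\frac14\sqrt{m/L}$. By (3), $\tau\sqrt{mdL}\cdot\sqrt{mTL}=24L^2m^2dT/B\le B$. Lemma 5 therefore gives
$$\mathcal R\le CBL-\tfrac14\sqrt{m/L}\;\mathcal C+\frac{CL^{3/2}m^2}{B^2}\min\Big\{d^{3/2}T\,\mathcal C,\ \ dT^{3/2}\sqrt{\mathcal C}\Big\}.\tag{16}$$

**Case (i).** Use the first entry of the minimum. The last term of (16) is at most $Cc_0^{-2}L^{-3/2}\sqrt m\,\mathcal C$. For large $c_0$, the negative term absorbs it.

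**Case (ii).** Use the second entry. By the AM–GM inequality, the last term of (16) is at most
$$\tfrac14\sqrt{m/L}\;\mathcal C+\frac{CL^{7/2}m^{7/2}d^2T^3}{B^4}.$$
The negative term cancels the first summand. The second is at most $CB$ by the choice of $B$.

In both cases $\mathcal R\le CBL$ for every $\|w\|\le1$. Hence $R_T\le CBL/T$, which gives the stated bounds. ∎
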